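# Soft Retinotopy and Pinwheel Density π in the Long-Range Elastic Net near Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** Orientation maps in carnivores, tree shrews and primates contain about π pinwheels per hypercolumn. Keil and Wolf asked whether the elastic net (EN) model predicts this value near pattern formation threshold. They obtained it only when the fourth moment $m$ of the stimulus ensemble is infinite, and concluded that retinotopic distortions make no difference.

**Results.** We recompute the coupling to retinotopy and find an attraction between Fourier modes at obtuse angles. It is of order one when the retinotopic continuity parameter $\eta_r$ is comparable to the square of the orientation continuity parameter $\eta$. We minimize the resulting amplitude energy over all planforms in the long-range limit $\eta\to0$. For every fixed finite $m$ above the Gaussian value 8, and every fixed ratio $\eta_r/\eta^2\in(2/3,5]$, the optimal spectrum converges to three equally spaced arcs of 30°. The pinwheel density converges to π, in the mean over the undetermined phases. Both lower thresholds are sharp. For $m<8$, the effective number of modes stays bounded at every $\eta_r$ that gives a supercritical bifurcation. For ratios below $2/3$, the bifurcation is subcritical. For bounded ensembles, local minimizers of the full EN functional on suitable tori converge locally to the same layout.

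**Conclusions.** Near threshold and at long range, the EN selects pinwheel density π without heavy-tailed stimuli or permutation symmetry. The results concern small-amplitude states and do not assert global optimality among finite-amplitude maps.

## Introduction

The preferred orientations of neurons in the primary visual cortex form a map with a typical spacing Λ and with point defects called pinwheels. In species whose lineages separated early in mammalian evolution, the number of pinwheels per area Λ² is close to π [1]. This number is therefore a quantitative test for any optimization principle proposed for cortical maps.

Models with long-range suppressive interactions pass the test [2–4]. They possess a permutation symmetry, which gives equal energy to a large family of quasiperiodic layouts. The pinwheel densities in this family range from about 1.37 to π, and the value π emerges because most members lie near the upper end [3].

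The EN of Durbin and Mitchison [5] derives maps from a different principle, a compromise between stimulus coverage and map continuity. Keil and Wolf [6] computed its amplitude equations and compared stripes, rhombic crystals and planforms with equally spaced mode axes. At finite fourth moment, their aperiodic optima have all wave vectors on one half of the critical circle, and pinwheel densities typically below 2. Realistic densities appeared only at infinite fourth moment, where permutation symmetry holds. They reported essentially the same phase diagram for fixed and for variable retinotopy.

Here we determine how far the requirement of an infinite fourth moment can be lowered. In the long-range limit, it can be lowered to the Gaussian value and no further. For example, it suffices that fewer than half of the stimuli are bars of one fixed strength and the others are unoriented.

We first derive the retinotopic coupling, correcting the formula printed in [6]. We then prove an asymptotically sharp lower bound on the energy of arbitrary planforms and identify the spectra that attain it. Next we show that the conditions on the ensemble and on the stiffness cannot be lowered. Finally, we obtain the layouts as local minimizers of the untruncated functional. All proofs are in the Methods.

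## Results and Discussion

### Model definition

We use the continuum EN of [6]. A stimulus has a uniformly distributed position and a rotation-invariant orientation feature $s_z\in\mathbb C$, with

$$\langle|s_z|^2\rangle=2,\qquad m=\langle|s_z|^4\rangle\in[4,\infty).$$

The parameter $s_4$ of [6] is $m-4$. The circular, uniform and Gaussian ensembles have $m=4$, $16/3$ and $8$.

We measure lengths and features in units of the activation range σ and put $\lambda=\sigma^{-2}$ and $\xi=s_z/\sigma$. Let $u:\mathbb R^2\to\mathbb C$ be the orientation map and $v:\mathbb R^2\to\mathbb R^2$ the retinotopic distortion. Up to a constant and a positive factor, the energy per area is

$$E[u,v]=-\operatorname{Av}\langle\ln q\rangle+\frac\lambda2\operatorname{Av}\big(\eta|\nabla u|^2+\eta_r|\nabla v|^2\big),\tag{1}$$

$$q(s,\xi)=\int G(s-y-v(y))\,e^{\operatorname{Re}(\bar\xi u(y))-|u(y)|^2/2}\,d^2y .$$

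Here $G$ is the standard Gaussian density, Av is the spatial mean, $0<\eta<1$ and $\eta_r>0$. Fixed retinotopy corresponds to $\eta_r=\infty$.

Around the unselective state $u=v=0$, a mode of $u$ with wave vector $k$ grows at the rate $\lambda(1-e^{-|k|^2}-\eta|k|^2)-1$. This rate is largest on the critical circle

$$|k|^2=\kappa:=\ln(1/\eta),$$

where it equals $r=\lambda(1-\eta-\eta\kappa)-1$. The threshold is $r=0$. Since $\sigma/\Lambda=\sqrt\kappa/2\pi$, long interaction range means $\eta\to0$. We measure the softness of the retinotopy by

$$b=\eta^2/\eta_r .$$

### Amplitude energy with variable retinotopy

A *planform* is a finite sum $\sum_iA_ie^{ik_i\cdot x}$ with distinct wave vectors anywhere on the critical circle. We write $a_i=|A_i|^2$ and normalize $\sum_i a_i=1$. Let $\alpha_{ij}\in[0,\pi]$ be the angle between $k_i$ and $k_j$. Adding zero amplitudes if necessary, let $i^-$ be the index of $-k_i$, and put $B_i=A_iA_{i^-}$.

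**Proposition 1.** *Let $u$ be $t$ times a planform, let $v$ and $r$ be of order $t^2$, and minimize over $v$. Through order $t^4$, the expansion of (1) is $-\frac r2t^2+\frac14Qt^4$, where*

$$Q=\frac{g_0(0)}2\sum_ia_i^2+\sum_{i\ne j}g(\alpha_{ij})a_ia_j+\sum_{j\ne i,i^-}f(\alpha_{ij})\bar B_iB_j,\tag{2}$$

$$g(\alpha)=g_0(\alpha)-\gamma(\alpha),\qquad f(\alpha)=f_0(\alpha)-\tfrac12\big(\gamma(\alpha)+\gamma(\pi-\alpha)\big).$$

*Double sums run over ordered pairs. With $p=e^{-\kappa(1-\cos\alpha)}$, $p'=e^{-\kappa(1+\cos\alpha)}$ and λ at its threshold value,*

$$\begin{aligned}
g_0&=(\lambda-\tfrac12)(1-p^2)-2\lambda\eta(1-p)+\tfrac{m\lambda^2}{8}(\sqrt p-\sqrt{p'})^4,\\
f_0&=(\lambda-\tfrac12)\big(1-\tfrac{p^2+p'^2}2\big)-\lambda\eta(2-p-p')+\tfrac{m\lambda^2}{16}(\sqrt p-\sqrt{p'})^4,
\end{aligned}\tag{3}$$

$$\gamma=\frac{\lambda^2\eta^2\big(1-2p+(1+\kappa)p^2\big)^2}{2(p^2+\lambda\eta_r)}.\tag{4}$$

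The interaction functions in the units of [6] are λ times these. Our $g_0$ agrees with theirs, and $f_0$ agrees up to terms of size $O(\eta)$ as $\eta\to0$.

The retinotopic term differs from the function $g_r$ printed in the arXiv version of [6]. Apart from a minor difference in the numerator, there are two changes.

- It enters with a negative sign, as it must: minimizing over an additional field cannot raise the energy.
- Its denominator contains $p^2$, where the printed formula has $p^{-2}$. The decaying factor is the one that appears in the longitudinal eigenvalue computed in [6].

The second change matters because the Gaussian in (1) barely registers compression waves of short wavelength. Coverage therefore offers little resistance to them. For bounded $b$ and $\eta\to0$,

$$\gamma(\alpha)=\frac b2W(\alpha)+O(\eta\kappa),\qquad W(\alpha)=\frac1{1+b\,e^{2\kappa\cos\alpha}}.\tag{5}$$

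For fixed $b>0$, the function $W$ approaches a step at 90°. Every pair of modes at an obtuse angle thus lowers the energy by the same amount per unit power.

### Optimal planforms for soft retinotopy

Let $Q_*$ be the infimum of $Q$ over all planforms. We call the bifurcation *supercritical* if $Q_*>0$ and *subcritical* if $Q_*<0$. In the supercritical case a planform has energy $-r^2/4Q$ at its best amplitude, so optimizing means minimizing $Q$.

A family of planforms is *asymptotically optimal* if $Q\le Q_*+o(\kappa^{-1/2})$ as $\eta\to0$. This includes any exact minimizers.

The *spectrum* of a planform is the probability measure that gives mass $a_i$ to the direction of $k_i$. Let $\mu_*$ be the uniform probability measure on

$$[-15^\circ,15^\circ]\cup[105^\circ,135^\circ]\cup[225^\circ,255^\circ].$$

Let $Z$ be the stationary circular complex Gaussian field with unit wavelength and spectrum $\mu_*$.

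The energy (2) is unchanged by $(A_i,A_{i^-})\mapsto(e^{i\phi}A_i,e^{-i\phi}A_{i^-})$. Each antipodal pair thus has one *free phase*. As in [3], we take these phases to be independent and uniform. A *pinwheel* is a zero of $u$ with nonzero Jacobian, and ρ is the number of pinwheels per area Λ².

**Theorem 1.** *Fix $8<m<\infty$ and $0<b<3/2$. If $m<9$, assume also $b\ge1/5$. Let $\eta_r=\eta^2/b$ and $\eta\to0$.*

*(a) There is a constant $c_m\in(0,\infty)$, depending only on $m$, such that*

$$Q_*=\frac12-\frac b3+\frac{2c_m/\pi+o(1)}{\sqrt\kappa}.\tag{6}$$

*Minimizers of $Q$ over any finite sets of directions with gaps $o(\kappa^{-1/2})$ are asymptotically optimal.*

*(b) Every asymptotically optimal family satisfies $\sum_ia_i^2=O(\kappa^{-1/2})$. After suitable rotations, its spectra converge weakly to $\mu_*$.*

*(c) With random free phases and lengths in units of Λ, the rotated planforms converge in law to $Z$ in $C^1_{\rm loc}$. For small η their pinwheel density exists almost surely, and*

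$$\mathbb E\,|\rho-\pi|\to0 .$$

For an example, let one third of the stimuli have $|s_z|=\sqrt6$ and the rest $s_z=0$, and take $\eta_r=\eta^2$. Then $m=12$ and $Q_*\to1/6$. More generally, an oriented fraction $x$ of equal strength gives $m=4/x$, which exceeds 8 exactly when $x<1/2$.

The selection takes place in two steps. At leading order, retinotopy rewards obtuse pairs. No four directions in the plane are pairwise obtuse, so the obtuse fraction is at most $2/3$. Attaining this value requires three clusters separated by gaps of at least 90°, which leaves 90° in total for the clusters.

At the next order, $m>8$ favors spreading the power over many modes. Each cluster therefore fills an arc of 30°. The first two Fourier coefficients of $\mu_*$ vanish, and this fixes the pinwheel density at π.

### How small can the fourth moment and the stiffness be?

The *effective number of modes* of a planform is $n_{\rm eff}=1/\sum_ia_i^2$. It equals $n$ for $n$ modes of equal power. In Theorem 1 it grows at least in proportion to $\sigma/\Lambda$.

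**Theorem 2.** *(a) Fix $4\le m<8$. Let $\eta\to0$, and let $\eta_r\in(0,\infty]$ depend on η in any way for which $Q_*>0$. Then every family with $Q\le Q_*+o(1)$ satisfies*

$$\limsup n_{\rm eff}\le9+\frac{8}{5(8-m)}.$$

*(b) Fix $4\le m<\infty$ and $b_0>3/2$. For all sufficiently small η and all $\eta_r\le\eta^2/b_0$, the bifurcation is subcritical.*

Below the Gaussian fourth moment, no choice of retinotopic stiffness produces the many-mode limit. For the circular and uniform ensembles, the bound is less than 10.

### Local minimizers of the full functional

Theorem 1 concerns the amplitude energy, as do the phase diagrams in [6]. Higher-order terms of (1) may fix the free phases in a way that is far from random. On suitable domains, the limiting layout survives whichever phases they choose.

**Theorem 3.** *Let $m$ and $b$ be as in Theorem 1, and let $s_z$ be bounded. For every small η there are a square torus, an $H^1$-neighborhood of the unselective state, and $r_0(\eta)>0$ with the following properties.*

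*(a) For $0<r<r_0(\eta)$, the functional (1) attains its minimum over this neighborhood. Every minimizer lies in the interior and has $u\ne0$.*

*(b) Let $\eta\to0$ with any $r\in(0,r_0(\eta))$. Normalize such a minimizer by $\operatorname{Av}|u|^2=1$, rotate it suitably, and measure lengths in units of Λ. Seen from a uniformly random point, it converges in law to $Z$ in $C^1_{\rm loc}$.*

*(c) The number of pinwheels in a randomly placed $R\times R$ window, divided by $R^2$, tends to π in probability as first $\eta\to0$ and then $R\to\infty$.*

## Discussion

### Comparison to previous studies

The model, the adiabatic elimination of retinotopy and the role of the fourth moment are due to Keil and Wolf [6]. Their gradient descent runs with variable retinotopy used $\eta_r=\eta$. For that choice (4) is $O(\eta)$ at long range, consistent with the weak influence they observed. The new regime requires the softer scaling $\eta_r\asymp\eta^2$.

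Kaschube, Schnabel and Wolf [3] obtained the density π by averaging over energetically degenerate mode configurations. Wolf, Schmidt and Keil [4] recently extended that class of models to other interaction kernels. Here permutation symmetry is broken at order one, since $g(\alpha)-g(\pi-\alpha)\to b/2$ for $0<\alpha<\pi/2$. The energy itself selects the spectrum, and every asymptotically optimal mode configuration gives π. Coupling to ocular dominance is also known to stabilize pinwheels, in the form of periodic crystals [7].

Several ideas in the proofs are borrowed. The bound on obtuse pairs uses the mass-shifting proof of Turán's theorem by Motzkin and Straus [8]. The defect density of a Gaussian wave is classical [9], and the Gaussian approximation of planforms appears in [3]. Replacing random phases by a random position on a torus follows Bourgain [10].

### Scope of the results

The threshold limit is taken before the long-range limit. We do not compare the optimal planforms with finite-amplitude maps, or with slowly modulated maps on the infinite plane. The neighborhood and the range of $r$ in Theorem 3 depend on η and on the torus. We do not expect uniformity in the size of the torus, because a soft retinotopy can also shear on large scales.

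The limiting spectrum is not isotropic, and agreement with other measured pinwheel statistics is not claimed. The case $m=8$ and the corner $8<m<9$, $b<1/5$ are left open.

## Conclusions

In the weakly nonlinear theory of the long-range EN, any fixed fourth moment above the Gaussian value permits optimal layouts with pinwheel density tending to π. Long-range interactions supply the many modes, and a soft retinotopy arranges them with threefold symmetry. At this level of the theory, the observed pinwheel density does not require stimulus ensembles with extreme statistics.

## Methods

### Expansion of the EN energy

We begin the proof of Proposition 1. Put

$$\mathcal G_vF(s)=\int G(s-y-v(y))F(y)\,d^2y,\qquad q_0=\mathcal G_v1 .$$

Then $[F]=\mathcal G_vF/q_0$ is a probability average, and $\ln q=\ln q_0+\ln[e^{\operatorname{Re}\bar\xi u-|u|^2/2}]$. Expand in cumulants of $[\,\cdot\,]$ and use $\langle|\xi|^2\rangle=2\lambda$ and $\langle|\xi|^4\rangle=m\lambda^2$. Through fourth order in $u$,

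$$\begin{aligned}\langle\ln q\rangle={}&\ln q_0+\tfrac{\lambda-1}2[|u|^2]-\tfrac\lambda2|[u]|^2\\&+\tfrac18\operatorname{Var}|u|^2-\tfrac\lambda4\operatorname{Cov}\big(|u-[u]|^2,|u|^2\big)+\tfrac{m\lambda^2}{64}\operatorname{cum}(u,u,\bar u,\bar u).\end{aligned}\tag{7}$$

At $v=0$, the first line and the continuity term give the growth rate stated above.

In the second line we may set $v=0$. A product $A_1A_2\bar A_3\bar A_4$ survives spatial averaging only if $k_1+k_2=k_3+k_4$. Put

$$p_1=e^{-|k_1-k_3|^2/2},\quad p_2=e^{-|k_1-k_4|^2/2},\quad p_3=e^{-|k_1+k_2|^2/2}.$$

The Gaussian average multiplies any one of the four waves, or the product of any three, by $\sqrt\eta$. The symmetrized coefficients of Var, Cov and cum are therefore

$$V=1-\tfrac12(p_1^2+p_2^2),\qquad V-\eta(2-p_1-p_2),$$

$$\Gamma=1-4\eta-\sum_lp_l^2+4\eta\sum_lp_l-6\eta^2 .$$

Thus the coefficient in $4E$ is

$$(\lambda-\tfrac12)V-\lambda\eta(2-p_1-p_2)-\tfrac{m\lambda^2}{16}\Gamma .$$

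On a circle, $k_1+k_2=k_3+k_4$ forces $\{k_1,k_2\}=\{k_3,k_4\}$ or $k_1+k_2=0$. The first case has $(p_1,p_2,p_3)=(1,p,p')$, up to exchanging $p_1$ and $p_2$. It occurs twice for each ordered pair $i\ne j$ and once for $i=j$. The remaining quadruples have $(p_1,p_2,p_3)=(p,p',1)$. In both cases $pp'=\eta^2$ gives $\Gamma=-(\sqrt p-\sqrt{p'})^4$. This proves (3).

### Elimination of the retinotopic distortions

We have $\operatorname{Av}\mathcal G_vF=\operatorname{Av}F$ exactly, and $\mathcal G_vF=G*(F-\operatorname{div}(Fv))$ to first order in $v$. Put $d=G*\operatorname{div}v$. Then $q_0=1-d$ to first order, and $-\operatorname{Av}\ln q_0=\frac12\operatorname{Av}d^2$ to second order.

For a planform, $G*u=\sqrt\eta\,u$. Integration by parts gives $2\operatorname{Re}\operatorname{Av}(\bar u\operatorname{div}(uv))=\operatorname{Av}(|u|^2\operatorname{div}v)$. The terms linear in $v$ are hence

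$$\operatorname{Av}(d\;G*|u|^2)\quad\text{in }\operatorname{Av}[|u|^2],\qquad 2\eta\operatorname{Av}(d|u|^2)-\eta\operatorname{Av}(|u|^2\operatorname{div}v)\quad\text{in }\operatorname{Av}|[u]|^2 .$$

Transversal components of $v$ only add continuity cost. Let $d_\Delta$ and $I_\Delta$ be the Fourier coefficients of $\operatorname{div}v$ and $|u|^2$, and put $p=e^{-|\Delta|^2/2}$. For longitudinal $v$, the terms of $E$ that contain $v$ are

$$\frac12\sum_{\Delta\neq0}\Big((p^2+\lambda\eta_r)|d_\Delta|^2-\beta\operatorname{Re}(\bar d_\Delta I_\Delta)\Big),\qquad\beta=(\lambda-1)p^2-2\lambda\eta p+\lambda\eta .$$

At threshold, $\lambda-1=\lambda\eta(1+\kappa)$. Completing the square gives a minimizer $v_*(u)$, quadratic in $u$, and the minimum

$$-\frac14\sum_{\Delta\ne0}\gamma\,|I_\Delta|^2,$$

with γ as in (4). In particular, $Q$ is nonincreasing in $b$.

A nonzero difference $k_i-k_j$ arises only from the pairs $(i,j)$ and $(j^-,i^-)$, which coincide when $j=i^-$. Expanding $|I_\Delta|^2$ and using $B_j=B_{j^-}$ gives (2). ∎

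To obtain (5) uniformly for $0\le b\le2$, use $\lambda=1+O(\eta\kappa)$ and $p=\eta e^{\kappa\cos\alpha}$. The squared bracket in (4) is $1+O(p+\kappa^2p^2)$, while $\eta^2/(p^2+\lambda\eta_r)\le\min(2,\eta^2/p^2)$. Replacing that bracket by 1 therefore costs $O(\eta)$.

### A lower bound for all planforms

Fix $m\ge4$, and set

$$\delta=\frac{m-8}{16},\qquad D=2\delta+\frac12\ge0,\qquad K(\alpha)=e^{-2\kappa(1-\cos\alpha)},\qquad\varepsilon=\kappa^{-3/4}.$$

Write $K_{ij}=K(\alpha_{ij})$ and $K'_{ij}=K(\pi-\alpha_{ij})$, and define

$$S=\sum_ia_i^2,\quad P=\sum_ia_ia_{i^-},\quad N=\sum_{i,j}K'_{ij}a_ia_j,\quad H=\delta S+D\sum_{i\ne j}K_{ij}a_ia_j .$$

Note that $P\le S$ and $P\le N$. Call an error *negligible* if it is $O(e^{-\kappa^{1/4}})$.

Up to $O(\eta\kappa)$, equations (3) and (5) give

$$g_0=\tfrac12+DK+(D+\tfrac12)K',\qquad f=\tfrac12-\tfrac b4+\tfrac D2(K+K')-\chi,$$

$$\chi(\alpha)=\frac b4\cdot\frac{1-b^2}{1+b^2+2b\cosh(2\kappa\cos\alpha)}.$$

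Since $\sum a_i=1$ and $\sum|B_i|\le1$, the following holds with negligible error, uniformly over all planforms and $0\le b\le2$:

$$Q=\tfrac12+H+(D+\tfrac12)N-\frac b2\sum_{i\ne j}W(\alpha_{ij})a_ia_j+\sum_{j\ne i,i^-}f(\alpha_{ij})\bar B_iB_j .\tag{8}$$

**Lemma 1.** *For $0\le\varepsilon<\pi/10$, let $w(\alpha)$ equal $0$ on $[0,\frac\pi2-\varepsilon]$, $1$ on $(\frac\pi2-\varepsilon,\pi-2\varepsilon]$, and $\frac23$ on $(\pi-2\varepsilon,\pi]$. Every finitely supported probability measure on the circle satisfies*

$$\Omega:=\sum_{i,j}w(\alpha_{ij})a_ia_j\le\tfrac23 .$$

*Proof.* If $w(\alpha_{ij})=0$ for two support points, then Ω is affine under transfers of mass between them. One of the two can be emptied without decreasing Ω. We may thus assume that all distances exceed $\frac\pi2-\varepsilon$, which leaves at most four points.

With at most three points, $\Omega\le1-S\le\frac23$. With four points in cyclic order, $\alpha_{13}$ and $\alpha_{24}$ exceed $\pi-2\varepsilon$. Putting $x=a_1+a_3$, we get

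$$\Omega\le2x(1-x)+\tfrac13\big(x^2+(1-x)^2\big)=\tfrac13+\tfrac43x(1-x)\le\tfrac23 .\qquad∎$$

**Lemma 2.** *Let $\chi_0=b|1-b|/(4(1+b))$. Uniformly over all planforms and $0\le b\le3/2$, up to a negligible error,*

$$Q\ge\frac12-\frac b2\Omega+H+\Big(2\delta+\frac b3-2\chi_0-o(1)\Big)P .\tag{9}$$

*Proof.* We estimate the three parts of $f$, and then the $W$-term.

(i) The constant part contributes

$$(\tfrac12-\tfrac b4)\big(\big|\textstyle\sum_iB_i\big|^2-2P\big)\ge-(1-\tfrac b2)P .$$

(ii) The substitution $j\mapsto j^-$ exchanges $K$ and $K'$ and fixes $B_j$. Also $|B_iB_j|\le\frac12(a_ia_j+a_{i^-}a_{j^-})$. The part $\frac D2(K+K')$ therefore contributes at least

$$-D\sum_{j\ne i,i^-}K'_{ij}a_ia_j\ge-D(N-P).$$

(iii) We have $|\chi|\le\chi_0$, and χ is negligible unless $|\alpha-\frac\pi2|<\varepsilon$. Cut the circle, at a uniformly random offset, into equal arcs $J$ of length $\ell\asymp\kappa^{-5/8}$, their number being a multiple of four. A pair with $|\alpha_{ij}-\frac\pi2|<\varepsilon$ falls into arcs that differ by a quarter turn with probability at least $1-\varepsilon/\ell$.

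Let μ be the spectrum and $B(J)=\sum_{i\in J}|B_i|$. Two applications of Cauchy–Schwarz give

$$\sum_JB(J)\big(B(J+\tfrac\pi2)+B(J-\tfrac\pi2)\big)\le2\sum_JB(J)^2\le2\sum_J\mu(J)\mu(J+\pi)\le\frac{2N}{K(\ell)} .$$

Average over the offset. Since $\varepsilon/\ell\to0$ and $K(\ell)\to1$, the χ-part contributes at least $-(2\chi_0+o(1))N$.

(iv) We have $W\le1$, and $bW\le e^{-2\kappa\cos\alpha}$ is negligible for $\alpha\le\frac\pi2-\varepsilon$. Pairs with $\alpha_{ij}>\pi-2\varepsilon$ have total weight at most $N/K(2\varepsilon)$. The $W$-term thus contributes at least $-\frac b2\Omega-(\frac b6+o(1))N$.

Inserting (i)–(iv) into (8),

$$Q\ge\tfrac12-\tfrac b2\Omega+H+\big(\tfrac12-\tfrac b6-2\chi_0-o(1)\big)N+\big(2\delta-\tfrac12+\tfrac b2\big)P .$$

For $b\le3/2$ we have $2\chi_0\le3/20$, so the coefficient of $N$ is at least $1/10-o(1)$. Now use $N\ge P$. ∎

We shall also use the elementary bounds

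$$\tfrac b3-2\chi_0\ge0\quad(\tfrac15\le b\le\tfrac32),\qquad\tfrac b3-2\chi_0\ge-\tfrac b6\ge-\tfrac1{30}\quad(0\le b\le\tfrac15).\tag{10}$$

### Sharpness of the thresholds

We prove Theorem 2. Choose $n/3$ fixed distinct directions within 10° of each of 0°, 120° and 240°, and give them equal power. By (8), uniformly for $b\le2$,

$$Q=\frac12-\frac b3+\frac\delta n+o(1).\tag{11}$$

For $b=\min(b_0,2)$ and large fixed $n$, this is negative. Monotonicity in $b$ proves (b).

For (a), we have $\delta<0$. With $n=3$ and $b=3/2$, (11) is negative, so $Q_*>0$ forces $b<3/2$ for small η. Compare (11) for $n=3$ with (9). Using Lemma 1, (10), $H\ge\delta S$ and $P\le S$, we obtain

$$-\frac{|\delta|}3+o(1)\ge-\Big(3|\delta|+\frac1{30}\Big)S .$$

Hence $\limsup1/S\le9+1/(10|\delta|)$, as claimed. ∎

### Packing modes on an arc

From now on, assume the hypotheses of Theorem 1. Then $0<\delta<D$. By (10), the coefficient of $P$ in (9) is positive for small η. Up to a negligible error,

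$$Q\ge\frac12-\frac b3+\frac b2\Big(\frac23-\Omega\Big)+H .\tag{12}$$

Let $h(L)$ be the infimum of

$$\delta\sum_ia_i^2+D\sum_{i\ne j}e^{-(x_i-x_j)^2}a_ia_j$$

over finitely supported probability measures on $[0,L]$. It is nonincreasing, and $h(L)\ge\delta e^{-L^2}$. Splitting an interval and dropping the cross terms gives

$$h(L_1+L_2)\ge\min_x\big(x^2h(L_1)+(1-x)^2h(L_2)\big)=\big(h(L_1)^{-1}+h(L_2)^{-1}\big)^{-1}.$$

So $1/h$ is subadditive. Equal masses at the integers give $h(L)\le(\delta+D)/L$. By Fekete's lemma,

$$c_m:=\lim_{L\to\infty}Lh(L)\in(0,\infty).$$

*The upper bound in (6).* Fix a small $\tau>0$. Take three arcs of length $\vartheta=\frac\pi6-\tau$, centered at 0°, 120° and 240°. Put $L=(1-\tau)\sqrt\kappa\,\vartheta$. On each arc, place a linearly rescaled copy, of mass $1/3$, of a configuration with value $(1+o(1))h(L)$.

We may also move each direction by $o(\kappa^{-1/2})$, so that it lies in a prescribed set as in Theorem 1(a). Directions that then coincide are merged by adding their powers. This only lowers $H$, because $\delta<D$. If an angle α changes to $\tilde\alpha$, then $\tilde\alpha^2\ge(1-\tau)\alpha^2-(\alpha-\tilde\alpha)^2/\tau$. For small angles, also $2(1-\cos\tilde\alpha)\ge(1-\tau)\tilde\alpha^2$. Therefore

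$$K(\tilde\alpha)\le(1+o(1))\,e^{-(1-\tau)^2\kappa\alpha^2}$$

up to a negligible error, and $H\le(\frac13+o(1))h(L)$.

All $B_i$ vanish and $N$ is negligible. Up to negligible errors, $W$ is 1 between different arcs and 0 within an arc. By (8),

$$Q\le\frac12-\frac b3+\frac{c_m+o(1)}{3(1-\tau)\vartheta\sqrt\kappa}.$$

Letting $\tau\to0$ proves the upper bound in (6), also for minimizers over the prescribed sets of directions.

### Identification of the optimal spectrum

For a probability measure μ on the circle, let $\mathcal O(\mu)$ be the probability that two independent samples form an angle greater than $\pi/2$.

**Lemma 3.** *If μ has no atoms and $\mathcal O(\mu)=2/3$, then μ is carried by three arcs of mass $1/3$ each, separated by gaps of length at least $\pi/2$.*

*Proof.* Apply Lemma 1 with $\varepsilon=0$ to empirical measures of independent samples and take expectations. This gives $\mathcal O(\nu)\le2/3$ for every probability measure ν.

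Let $C(\theta)$ be the closed half circle centered at θ. Perturbing μ by a small atom at θ shows that $\mu(C(\theta))\ge1/3$. This function of θ is continuous and has μ-mean $1/3$. It therefore equals $1/3$ on the support of μ.

We can consequently choose support points $\theta_1$, then $\theta_2\notin C(\theta_1)$, and then $\theta_3\notin C(\theta_1)\cup C(\theta_2)$. For any pairwise obtuse triple in the support, the three half circles cover the circle. Their masses sum to 1, so their pairwise intersections have mass zero.

Let $U_1$ be the complement of $C(\theta_2)\cup C(\theta_3)$, and define $U_2$ and $U_3$ likewise. These are disjoint open arcs of mass $1/3$, with $U_j\subset C(\theta_j)$.

If $\theta\in U_1$ is a support point, then $(\theta,\theta_2,\theta_3)$ is again pairwise obtuse. Hence $\mu(C(\theta)\cap U_2)=0$, and every support point in $U_2$ is at distance at least $\pi/2$ from θ. The same holds for the other pairs of indices. The closed hulls of the support inside $U_1,U_2,U_3$ are the required arcs. ∎

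Now take any family with $Q\le\frac12-\frac b3+(2c_m/\pi+o(1))\kappa^{-1/2}$. By the upper bound, this includes every asymptotically optimal family. From (12) and Lemma 1,

$$\Omega\to\tfrac23,\qquad\limsup\sqrt\kappa\,H\le2c_m/\pi,\qquad S\le H/\delta=O(\kappa^{-1/2}).$$

Pass to a subsequence along which the spectra $\mu_\eta$ converge to some μ and $\sqrt\kappa\,H\to H_\infty$.

Since $K(\alpha)\ge e^{-\kappa\alpha^2}$, any finite family of disjoint arcs satisfies $H\ge\sum_J\mu_\eta(J)^2h(\sqrt\kappa|J|)$. If their endpoints have μ-mass zero, it follows that

$$H_\infty\ge c_m\sum_J\frac{\mu(J)^2}{|J|}.\tag{13}$$

Taking short arcs shows that μ has no atoms. So (13) holds for all families of disjoint arcs. Moreover, the angles $\pi/2$ and π have probability zero under $\mu\otimes\mu$, so $\mathcal O(\mu)=\lim\Omega=2/3$.

By Lemma 3, μ is carried by three arcs of total length at most $\pi/2$. For any subdivision of them into arcs $J$,

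$$\frac2\pi\ge\frac{H_\infty}{c_m}\ge\sum_J\frac{\mu(J)^2}{|J|}\ge\frac1{\sum_J|J|}\ge\frac2\pi .$$

Equality holds throughout. The equality case of Cauchy–Schwarz gives $\mu(J)=2|J|/\pi$ for every subarc. Each of the three arcs thus has length $\pi/6$, and each gap has length $\pi/2$.

Every subsequential limit μ is therefore a rotation of $\mu_*$, and $H_\infty=2c_m/\pi$. With (12), this proves Theorem 1(a) and (b). ∎

### Pinwheel density

We now use Λ as the unit of length, so $|k_i|=2\pi$. Let $n_R$ count the pinwheels in an open square of side $R$.

*The limit field.* The first two Fourier coefficients of $\mu_*$ vanish. Hence $Z(0)$, $\partial_1Z(0)$ and $\partial_2Z(0)$ are independent circular Gaussians with variances $1$, $2\pi^2$ and $2\pi^2$.

We use the Kac–Rice theorem [11, Theorem 6.2 and Proposition 6.5]. For a smooth stationary Gaussian field $\mathbb R^2\to\mathbb R^2$ with nondegenerate $Z(0)$, all zeros are almost surely nondegenerate. Their mean number per area is the density of $Z(0)$ at 0, multiplied by $\mathbb E(|\det\nabla Z(0)|\mid Z(0)=0)$. Here this equals

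$$\frac1\pi\,\mathbb E\big|\operatorname{Im}(\overline{\partial_1Z}\,\partial_2Z)\big|=\frac1\pi\cdot2\pi^2\cdot\frac\pi4\cdot\frac2\pi=\pi .\tag{14}$$

Almost surely no zero lies on the boundary of the square, so $n_R$ is almost surely continuous at $Z$ in the $C^1$ topology.

The covariance of $Z$ tends to zero at infinity, by van der Corput's lemma. A stationary Gaussian field with this property is mixing. The ergodic theorem then gives

$$\mathbb E\,|n_R(Z)/R^2-\pi|\to0\qquad(R\to\infty).\tag{15}$$

*Convergence in law.* Index each antipodal pair by a member with $a_i\ge a_{i^-}$. The randomized planform

$$u(x)=\sum_i\big(A_ie^{i(\phi_i+k_i\cdot x)}+A_{i^-}e^{-i(\phi_i+k_i\cdot x)}\big)$$

is stationary. The support of $\mu_*$ is disjoint from its antipodal image, so $\sum_ia_{i^-}\to0$ and $\sum_i|B_i|\to0$. Thus $\mathbb E\,u(x)u(y)\to0$, while $\mathbb E\,u(x)\bar u(y)$ converges to the covariance of $Z$.

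Since $\max a_i\to0$, Lindeberg's theorem gives convergence of the finite-dimensional distributions. Derivatives of each order have uniformly bounded second moments, which gives tightness by Sobolev embedding. Hence $u\to Z$ in law in $C^1_{\rm loc}$, and $n_R(u)\to n_R(Z)$ in law.

*Convergence of the mean count.* Let $\psi_t$ be a Gaussian approximate identity on $\mathbb C$. Define a finite measure on $\mathbb C^2$ by

$$\nu_{\eta,t}(dY)=\mathbb E\big[\psi_t(u(0));\ \nabla u(0)\in dY\big].$$

The change of variables near each pinwheel, Fatou's lemma and stationarity give

$$\mathbb E\,n_R(u)\le R^2\liminf_{t\to0}\int|\det Y|\,d\nu_{\eta,t}.\tag{16}$$

The characteristic function of $(u(0),\nabla u(0))$ at $(\zeta,\omega)\in\mathbb C\times\mathbb C^2$ is a product of Bessel functions,

$$\prod_iJ_0\Big(\big|A_i(\bar\zeta+ik_i\cdot\bar\omega)+\overline{A_{i^-}(\bar\zeta-ik_i\cdot\bar\omega)}\big|\Big).$$

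Call $i$ *good* if $|A_{i^-}|\le|A_i|/2$. The good indices carry power tending to 1. For good $i$ and $|\zeta|\ge12\pi|\omega|$, the argument of $J_0$ is at least $|A_i||\zeta|/4$.

There is an absolute $c>0$ with $|J_0(x)|\le(1+cx^2)^{-1/4}$. Also $1+ay\ge(1+y/100)^{100a}$ for $a\le1/100$ and $y\ge0$. For small η and $|\zeta|\ge12\pi|\omega|$, any set of good indices with power at least $1/3$ therefore contributes a factor of modulus at most

$$(1+c'|\zeta|^2)^{-8}.\tag{17}$$

Apply Fourier inversion in ζ and dominated convergence. As $\eta,t\to0$ in any manner, the Fourier transform of $\nu_{\eta,t}$ converges pointwise to that of $\pi^{-1}\operatorname{Law}(\nabla Z(0))$. So these measures converge weakly.

Next, split $u=u'+u''$ into independent parts, each with good power at least $1/3$. By (17) with $\omega=0$, the densities of $u'(0)$ and $u''(0)$ are uniformly bounded. Integrating over one part with the other held fixed gives

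$$\int|Y|^4\,d\nu_{\eta,t}\le C\big(\mathbb E|\nabla u'(0)|^4+\mathbb E|\nabla u''(0)|^4\big)\le C'.$$

Since $|\det Y|\le|Y|^2$, the integral in (16) converges to the value (14). Thus $\limsup\mathbb E\,n_R(u)\le\pi R^2=\mathbb E\,n_R(Z)$. Together with convergence in law, this makes the nonnegative variables $n_R(u)$ uniformly integrable along any sequence $\eta\to0$.

By the ergodic theorem, ρ exists almost surely. It is the conditional expectation of $n_R(u)/R^2$ given the translation-invariant events. Therefore

$$\limsup_{\eta\to0}\mathbb E|\rho-\pi|\le\lim_{\eta\to0}\mathbb E\,|n_R(u)/R^2-\pi|=\mathbb E\,|n_R(Z)/R^2-\pi| .$$

Letting $R\to\infty$ and using (15) proves Theorem 1(c). ∎

### Minimizers on a torus

We prove Theorem 3.

*Choice of torus.* In units of σ, take the side length $2\pi\,5^{l/2}/\sqrt\kappa$. The critical wave vectors then correspond to the Gaussian integers of norm $5^l$. Up to a common complex factor, they form the set

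$$\Theta=\{i^j\varpi^n:\ 0\le j\le3,\ 0\le n\le l\},\qquad\varpi=\frac{2+i}{2-i}.$$

Since ϖ is not a root of unity, we can choose $l=l(\eta)$ so that all angular gaps are at most $1/\kappa$. Let $\mathcal M$ be the compact set of planforms that minimize $Q$ on Θ, and let $Q_\Theta$ be the minimum. By Theorem 1(a), these planforms are asymptotically optimal, and $Q_\Theta>0$ for small η.

*Reduction to the amplitude energy.* Fix η and this torus. Adding a constant to $v$ does not change $E$, so we impose $\operatorname{Av}v=0$.

Because ξ is bounded, the periodized integrand of $q$ has bounded derivatives of every order in $(u,v)$. Also $H^1$ embeds compactly in every $L^p$ with $p<\infty$. On a small closed $H^1$-ball, therefore, $q\ge\frac12$ and $E$ is weakly lower semicontinuous. Its fourth-order Taylor expansion has remainder $O(\|(u,v)\|_{H^1}^5)$.

Write $u=t\varphi+u_\perp$, where φ is a planform on Θ, $t\ge0$, and $u_\perp$ has no critical modes. Write $v=v_*(t\varphi)+v_\perp$ and $e=\|u_\perp\|_{H^1}+\|v_\perp\|_{H^1}$. Since $E$ is even in $u$, the calculation for Proposition 1 gives

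$$E=-\frac r2t^2+\frac14Q(\varphi)t^4+\mathcal P(u_\perp,v_\perp)+O\big((t+e+r)(t^4+e^2)\big).\tag{18}$$

Here $\mathcal P$ is the quadratic part of $E$ at threshold. It satisfies $\mathcal P\ge ce^2$, because the spectrum is discrete and $\eta_r>0$. The largest omitted mixed terms have sizes $t^3e$ and $te^2$, and both are covered by the remainder.

After shrinking the ball and the range of $r$, (18) implies $E\ge-\frac r2t^2+c(t^4+e^2)$. A minimizer on the ball exists. The trial state with $\varphi\in\mathcal M$, $e=0$ and $t^2=r/Q_\Theta$ has energy $-(1+o(1))r^2/4Q_\Theta$ as $r\to0$.

Every minimizer thus has $t^2\asymp r$ and $e=O(r)$. This proves (a). Inserting these bounds into (18) gives $Q(\varphi)\to Q_\Theta$. So the normalized map approaches $\mathcal M$ in $H^1$ as $r\to0$.

The Euler–Lagrange equation for $u$ is

$$-\lambda\eta\,\Delta u(y)=\Big\langle\int\frac{(\xi-u(y))\,e^{\operatorname{Re}\bar\xi u(y)-|u(y)|^2/2}}{q(s,\xi)}\,G(s-y-v(y))\,d^2s\Big\rangle .$$

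The numerator is $\xi+O(|u(y)|)$, and $1/q=1/q_0+O(\|u\|_{L^1})$. Since $\langle\xi\rangle=0$, we get $|\Delta u|\le C(|u|+\|u\|_{L^1})$. The normalized maps are therefore bounded in $W^{2,4}$, and they approach $\mathcal M$ in $C^1$. Choose $r_0(\eta)$ so that their $C^1$ distance from $\mathcal M$, in units of Λ, is below η.

*A central limit theorem for arbitrary phases.* It remains to show that any $\varphi\in\mathcal M$, suitably rotated and seen from a random point, converges to $Z$ as $\eta\to0$. Tightness and convergence of second moments hold as in the preceding subsection. We show that the higher cumulants tend to zero.

Consider a vanishing sum of at most $d$ terms $i^{j}\varpi^{n}$ that has no vanishing proper subsum. We claim that its exponents differ by at most a constant $L_d$. Order and shift them so that $0=n_1\le n_2\le\cdots$. The $(2+i)$-adic valuation of ϖ is 1. The sum of the first $s$ terms, if proper, is nonzero and equals minus the rest. Its valuation is therefore at least $n_{s+1}$. By induction on $s$, this partial sum ranges over a finite set, so $n_{s+1}$ is bounded. This proves the claim.

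Let $x$ be uniform on the torus, and let $X$ be a fixed real-linear combination of finitely many values $\varphi(x+x_j)$. Write $X=\sum_nX_n$, where $X_n$ contains the four modes with exponent $n$. If these modes have total power $y_n^2$, then

$$|X_n|\le Cy_n,\qquad\sum_ny_n^2=1,\qquad\max_ny_n\to0,$$

the last by Theorem 1(b).

Suppose that the indices of $X_{n_1},\dots,X_{n_d}$ split into two groups separated by more than $L_d$. Take one wave vector from each of any selection of these factors. By the claim, their sum vanishes only if the sums over both groups vanish. All mixed moments therefore factor between the groups, and the joint cumulant is zero.

Only tuples of diameter at most $dL_d$ remain. For $d\ge3$, the $d$-th cumulant of $X$ is thus bounded in modulus by

$$C_d\sum_ny_n^d\le C_d\max_ny_n^{d-2}\to0 .$$

The method of moments proves (b). Part (c) follows from the almost sure continuity of $n_R$ at $Z$ and from (15). ∎
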